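# THE EQUIVALENT KERNEL AND EDGE EFFECTS OF KRIGING FOR AN ANALYTIC SPATIAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mean zero stationary process on $\mathbb R^d$ whose log spectral density is asymptotic to $-2\|\omega\|^\alpha$ with $\alpha\ge1$, as for the Gaussian and rational quadratic covariance functions. The process is observed with error at increasingly dense, locally uniform sites in a bounded region. Its range may be fixed or may shrink, provided the signal-to-noise ratio diverges. We show that the kriging weights converge to those of an ideal low-pass filter, and we find the exact first-order kriging variance. The region must satisfy a cone condition, and the prediction point must not approach its edge too quickly. The passband is a convex set, determined from the shape of the region by an obstacle problem for plurisubharmonic functions. For convex or $C^1$ regions, the usual approximation based on observing the whole space gives the correct variance if and only if the distance to the edge, measured in bandwidths, is large compared with the logarithm of the signal-to-noise ratio. When this edge layer is thin and the boundary is $C^1$, we obtain the edge correction in closed form. For a fixed Gaussian covariance function, the variance at an interior point is of order $n^{-1}(\log n/\log\log n)^d$, whereas the usual approximation gives $n^{-1}(\log n)^{d/2}$.

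*Key words and phrases:* Gaussian process regression, equivalent kernel, boundary correction, screening effect, plurisubharmonic function, Wiener–Hopf factorization.

## 1. Introduction

When a spatial process is observed with error at many sites, its best linear predictor, or kriging predictor, is commonly approximated by a kernel smoother. The kernel is found by pretending that the process is observed in white noise on all of $\mathbb R^d$. Silverman (1984) justified this approximation for smoothing splines on an interval, and gave a correction that matters within a few bandwidths of the endpoints. Stein (1991) derived the kernel for the two-dimensional process associated with the thin plate spline. He asked when the approximation captures the optimal predictor, and he pointed out the need for an edge correction in more than one dimension. The same recipe has since been applied to other models (Kleiber and Nychka (2015)), including the Gaussian covariance function, for which Sollich and Williams (2005) obtained a kernel of sinc type.

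This paper determines when the recipe is correct for analytic covariance functions, and what replaces it when it is not. We assume a known mean, locally uniform sites, a bounded range parameter and a log spectral density asymptotic to $-2\|\omega\|^\alpha$, $\alpha\ge1$. Let $1/c$ be the bandwidth given by the recipe, and let $N\to\infty$ be half the logarithm of the signal-to-noise ratio. We find that the edge is felt to a depth $b=N/c$, which is an unbounded number of bandwidths. If the region, viewed from the prediction point in units of $b$, converges to a set that satisfies a cone condition and has that point in its interior, then the weights converge to an ideal low-pass filter. The passband depends on the limiting set, and we compute it explicitly for a half-space. For convex or $C^1$ regions, the recipe gives the right variance exactly when the distance to the edge is large compared with $b$.

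For a fixed rational quadratic model $b$ is constant, and for a fixed Gaussian model $b\to\infty$. In these two standard cases the whole region therefore lies in the edge layer. We obtain the limiting kernel at interior points when $b\to\infty$ as well. The results are limits without rates. They concern the weights and the variance of the optimal predictor, and we do not claim that the limiting kernel is itself an efficient predictor.

The closest earlier results are of two kinds. Widom (1964) found the logarithmic asymptotics of the eigenvalues of such covariance functions on an interval, and showed that exponential spectral decay is a critical case. Nivoche (2004) related widths of classes of analytic functions of several variables to pluripotential theory. These results count degrees of freedom over the whole region and do not describe the weights. Local limits, on the other hand, are known for polynomial least squares. Kroó and Lubinsky (2013) treated the ball and other special sets, and Huang (2026) obtained a low-pass limit on centrally symmetric convex bodies. Our case $b\to\infty$ leads to a polynomial limit of this type, while the case of bounded $b$, which is the main subject here, does not. Kriging has also been connected with polynomial regression by Barthelmé *et al.* (2022), for fixed $n$ and increasing range, and the scale $\log n/\log\log n$ appears in the work of Qaqish *et al.* (2026) on estimating the Gaussian model.

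Two devices in the proof come from the theory of orthogonal polynomials: localization by a high power of a peak function (see Totik (2000)) and normal families of entire functions (Lubinsky (2008)). Section 2 expresses the weights through a reproducing kernel. Section 3 constructs the passband and proves the sharp growth inequality on which the rest depends. Section 4 gives the limit theorem, Section 5 the edge correction and the criterion just described, and Section 6 some examples.

## 2. The kriging predictor and its reproducing kernel

Let $R\subset\mathbb R^d$ be the closure of a bounded open set. The data are
$$y_j=Z(x_j)+e_j,\qquad x_j\in R,\quad j=1,\dots,n .$$
The process $Z$ has mean zero and covariance function $\theta_1K((x-x')/\ell)$. The errors have mean zero and variance $\theta_0>0$, and are uncorrelated with each other and with $Z$. We write $\sum\lambda_jy_j$ for the best linear predictor of $Z(x_0)$, $x_0\in R$, and $V_n$ for its mean square error. The sites, $x_0$, $\theta_0$, $\theta_1$ and $\ell$ may depend on $n$, but $R$ and $K$ are fixed.

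Let $K(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}f(\omega)d\omega$, with $f$ positive, even and integrable. We assume that, for some norm $\|\cdot\|$ and some $\alpha\ge1$,
$$1/f\text{ is locally bounded},\qquad \log f(\omega)\sim-2\|\omega\|^\alpha\quad\text{as }|\omega|\to\infty. \tag{2.1}$$
The Gaussian model $K(x)=e^{-|x|^2/8}$ has $\alpha=2$, and the rational quadratic model $K(x)=(1+|x|^2/4)^{-\beta}$, $\beta>0$, has $\alpha=1$. In both, $\|\cdot\|$ is the Euclidean norm $|\cdot|$. We also assume that
$$\ell\text{ is bounded},\qquad N=\tfrac12\log(n\theta_1\ell^d/\theta_0)\to\infty, \tag{2.2}$$
and we put
$$c=N^{1/\alpha}/\ell,\qquad b=N/c=\ell N^{1-1/\alpha},\qquad B=\{\xi:\|\xi\|\le1\}.$$

Let $p$ be a continuous positive density on $R$. We assume that, for each $n$, $R$ can be partitioned into cells $D$ of diameter at most $\Delta=\Delta_n$ such that
$$\#\{j:x_j\in D\}=(1+o(1))\,n\int_Dp\qquad\text{uniformly in }D. \tag{2.3}$$
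We will only need $\Delta$ to be small compared with the bandwidth.

For example, let the sites be a random sample from $p$ on a Lipschitz region, and take the Voronoi cells of a maximal $\Delta/2$-separated set. By Chernoff's bound, (2.3) holds almost surely whenever $n\Delta^d/\log n\to\infty$. With $\theta_0,\theta_1$ fixed, this covers every bounded $\ell\ge n^{-\gamma}$, $\gamma<1/d$.

Let $C_n(x,x')$ be the covariance of the prediction errors at $x$ and $x'$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $Z$. The kriging equations say that $C_n(x_j,x_0)=\theta_0\lambda_j$. Moreover $\langle g,C_n(\cdot,x_0)\rangle_{\mathcal H}=g(x_0)-\sum\lambda_jg(x_j)$. Hence $C_n$ is the reproducing kernel for the squared norm $\theta_0^{-1}\sum|g(x_j)|^2+\|g\|^2_{\mathcal H}$.

Now change variables to $u=a(x-x_0)$, for a scale $a$ to be chosen, and put
$$\mu=\frac{a^d}{np(x_0)}\sum_j\delta_{a(x_j-x_0)},\qquad S(\xi)=p(x_0)e^{2N}f(\ell a\xi). \tag{2.4}$$
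For complex functions $g(u)=(2\pi)^{-d}\int e^{i\xi\cdot u}\hat g(\xi)d\xi$, define
$$J(g)=(2\pi)^{-d}\int\frac{|\hat g(\xi)|^2}{S(\xi)}d\xi,\qquad Q(g)=\int|g|^2d\mu+J(g). \tag{2.5}$$
Let $W$ be the reproducing kernel of the Hilbert space $\{g:Q(g)<\infty\}$. Then
$$C_n\Big(x_0+\frac ua,\,x_0+\frac{u'}a\Big)=\frac{\theta_0a^d}{np(x_0)}W(u,u'),\qquad \lambda_j=\frac{a^d}{np(x_0)}W(a(x_j-x_0),0). \tag{2.6}$$
Since $W(u,u)=\sup\{|g(u)|^2:Q(g)\le1\}$, increasing $\mu$ can only decrease $W(u,u)$.

The ideal low-pass filter with a symmetric passband $P$ has kernel
$$h_P(u)=(2\pi)^{-d}\int_Pe^{i\xi\cdot u}d\xi .$$
The usual recipe replaces $\mu$ by Lebesgue measure on $\mathbb R^d$. The kernel $W$ then has Fourier transform $S/(1+S)$, which for $a=c$ tends in $L^1$ to the indicator of $B$. The recipe therefore suggests the kernel $h_B$ and the variance
$$V_n^\infty=\frac{\theta_0c^d}{np(x_0)}\,\frac{\operatorname{vol}(B)}{(2\pi)^d}. \tag{2.7}$$

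## 3. The limiting passband

We say that a closed set has the *cone property* if it is a union of congruent nondegenerate closed parallelepipeds. Examples are $\mathbb R^d$, half-spaces, convex bodies, and closures of bounded Lipschitz domains. In this section $E$ has the cone property and contains $0$ in its interior $E^\circ$. Put
$$\phi(\xi)=\max(1-\|\xi\|^\alpha,0),\qquad \Psi(v)=\max_{\xi\in B}\{\phi(\xi)-\xi\cdot v\}.$$
The function $\phi$ is concave on $B$. We treat two cases together.

*Case I*, which will correspond to bounded $b$. For $z\in\mathbb C^d$, let
$$U(z)=\sup\{q(z):\ q\text{ continuous and plurisubharmonic on }\mathbb C^d,\ \ q\le\Psi(\operatorname{Im}\,\cdot),\ \ q\le0\text{ on }E\}. \tag{3.1}$$
The first obstacle represents the spectral density and the second represents the data.

*Case II*, which will correspond to $b\to\infty$. Here $E$ is bounded, and $U$ is Siciak's extremal function. That is, $U(z)$ is the supremum of $k^{-1}\log|g(z)|$ over $k>0$ and polynomials $g$ of degree at most $k$ with $|g|\le1$ on $E$.

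**PROPOSITION 3.1.** *In either case there is a compact, convex, symmetric set $P=P(E)$ with nonempty interior such that*
$$\lim_{t\downarrow0}\frac{U(itv)}t=\max_{\xi\in P}\xi\cdot v\qquad\text{for all }v\in\mathbb R^d. \tag{3.2}$$
*In Case I, $P(E)\supset B$ and $P(\mathbb R^d)=B$.*

We call $P$ the passband of $E$. For convex bodies in Case II, the limit (3.2) is due to Bedford and Taylor (1986) and Burns *et al.* (2010). The proof takes up the rest of the section. The letter $C$ denotes constants that do not depend on $k$ or on the function being estimated.

In Case I, let $\mathcal G_k$, $k>0$, consist of the functions
$$g(z)=\int_{kB}e^{i\omega\cdot z}d\Gamma(\omega),\qquad\int_{kB}e^{-k\phi(\omega/k)}d|\Gamma|(\omega)\le1,$$
where $\Gamma$ is a complex measure. These functions satisfy $|g(z)|\le e^{k\Psi(\operatorname{Im}z)}$. Put $\Omega=\{z:|\operatorname{Im}z|\le2\}$ and $\psi(z)=\prod_{j=1}^d\operatorname{sinc}z_j$, where $\operatorname{sinc}\zeta=\zeta^{-1}\sin\zeta$.

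In Case II, let $\mathcal G_k$ consist of the polynomials of degree at most $k$. Choose $A$ with $E\subset\{|w|\le A-2\}$, and put $\Omega=\{z:|z|\le A\}$ and $\psi(z)=1-z\cdot z/A^2$.

In both cases $\psi\in\mathcal G_{k_0}$ for some $k_0$, $\psi(0)=1$ and $\nabla\psi(0)=0$. On $\Omega\cap\mathbb R^d$, $\psi$ is real, $|\psi|\le1$, and $|\psi|$ is bounded away from $1$ outside each neighborhood of $0$. In Case I it also tends to $0$ at infinity.

The class $\mathcal G_k$ contains the constants of modulus at most $e^k$, and is closed under multiplication by constants of modulus at most $1$. Furthermore,
$$\mathcal G_k\mathcal G_l\subset\mathcal G_{k+l},\qquad g(\cdot+z')\in\mathcal G_{k(1+C|\operatorname{Im}z'|)}\quad(g\in\mathcal G_k,\ z'\in\mathbb C^d). \tag{3.3}$$
In Case I, the first relation follows from the concavity of $\phi$. The second follows from the first, because translation multiplies $|\Gamma|$ by at most $e^{Ck|\operatorname{Im}z'|}$. In particular the classes increase with $k$. Finally, if $D\subset E$ is a ball or cube of a given size, then
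$$\sup_\Omega|g|\le e^{Ck}\max\Big(1,\sup_D|g|\Big)\qquad(g\in\mathcal G_k). \tag{3.4}$$
This is immediate in Case I. In Case II it is Bernstein's bound on the growth of a polynomial off an interval, applied in each variable. We put
$$\mathcal A_k=\{g\in\mathcal G_k:|g|\le1\text{ on }E\}.$$

**LEMMA 3.1.** *Let $D$ be a parallelepiped and $g$ an entire function. Suppose $|g|\le1$ on $D$, and $|g(z)|\le e^k$ whenever $\operatorname{dist}(z,D)\le1$. Then, for such $z$,*
$$\log|g(z)|\le Ck\operatorname{dist}(z,D)^{1/2}.$$
*If $\operatorname{Re}z$ lies in the concentric parallelepiped of half the size, then $\log|g(z)|\le Ck|\operatorname{Im}z|$. One constant serves for all congruent copies of $D$ and their dilates by factors in $[1/2,1]$.*

PROOF. Map $D$ affinely onto $[-1,1]^d$. Let $\gamma(\zeta)=\log|\zeta+(\zeta^2-1)^{1/2}|$ be the Green function of $\mathbb C\setminus[-1,1]$. For a small fixed $s$, we have $|g|\le e^k$ on the product of the ellipses $\{\gamma\le s\}$. The maximum principle, applied to one variable at a time, gives $\log|g(z)|\le(k/s)\sum\gamma(z_j)$ on this product. At the remaining points under consideration the same bound is trivial. Now $\gamma(\zeta)\le C\operatorname{dist}(\zeta,[-1,1])^{1/2}$, and $\gamma(\zeta)\le C|\operatorname{Im}\zeta|$ when $|\operatorname{Re}\zeta|\le1/2$. □

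Let $E(\rho,M)$ be the set of real $w$ with $\operatorname{dist}(w,E)\le\rho$. In Case I only, we also include in it all $w$ with $|w|\ge M$.

**LEMMA 3.2.** *For each $\sigma>0$ there are numbers $0<\delta<\rho$ and $M$, and a compact set $F$ with $\{|w|\le\rho\}\subset F\subset E^\circ$, such that the following holds. If $g\in\mathcal G_k$, $|g|\le1$ on $F$, and $m\ge\sigma k$ is an integer, then*
$$|g(w+iv)\,\psi(w-u)^m|\le1 \tag{3.5}$$
*for all $w\in E(\rho,M)$ with $|w|\ge\rho$ and all real $u,v$ with $|u|,|v|\le\delta$.*

PROOF. Fix a cube $D_0\subset E^\circ$ centered at $0$, and $r\in(0,1/2)$ with $\{|w|\le2r\}\subset\frac12D_0$. The set $F$ will contain $D_0$, so (3.4) gives $|g|\le e^{C_0k}$ on $\Omega$. In Case I, choose $M$ so that $|\psi(w)|^\sigma\le e^{-C_0}$ for $|w|\ge M-1$. This proves (3.5) for $|w|\ge M$. In Case II, take $M=A$.

Take those parallelepipeds making up $E$ that meet $\{|w|\le M+1\}$, and shrink each about its center by the factor $1-\rho$. Let $F$ be the closure of their union, together with $D_0$. This is a compact subset of $E^\circ$.

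If $\operatorname{dist}(w,E)\le\rho$, $|w|\le M$ and $|v|\le\rho$, then $w+iv$ is within $C\rho$ of a shrunken parallelepiped. For small $\rho$, Lemma 3.1 gives $\log|g(w+iv)|\le C_1k\rho^{1/2}$, with $C_1$ independent of $\rho$. If also $|w|\ge2r$ and $|u|\le r$, then $|\psi(w-u)|$ is bounded away from $1$ independently of $\rho$. So (3.5) holds for these $w$ once $\rho\le r$ is small enough.

Finally let $\rho\le|w|\le2r$ and $|u|\le\rho/2$. Lemma 3.1 applied to $D_0$ gives $\log|g(w+iv)|\le Ck|v|$, and $|\psi(w-u)|$ is again bounded away from $1$. It remains to choose $\delta\le\rho/2$ small enough. □

Let $P_0$ be the set of $\xi\in\mathbb R^d$ for which there are $k>0$ and $g\in\mathcal A_k$ with
$$g(0)=1,\qquad\nabla g(0)=ik\xi. \tag{3.6}$$
Let $P$ be the closure of $P_0$. It has the following properties.

- Replacing $g$ by a power does not change $\xi$, so we may take $k\ge1$. Then (3.4), Lemma 3.1 and Cauchy's estimate on a ball of radius proportional to $1/k$ show that $P$ is bounded.
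- Products $g_1^{m_1}g_2^{m_2}$ show that $P$ is convex, and the function $\overline{g(\bar z)}$ shows that it is symmetric.
- In Case I, the functions $e^{ik\xi\cdot z}$ show that $P\supset B$. In Case II, the functions $\psi(z)+i\eta\cdot z$ with $|\eta|\le1/A$ show that $P$ has nonempty interior.

Write $H(v)=\max_{\xi\in P}\xi\cdot v$. The next lemma is the central estimate. Its proof turns rapid growth in an imaginary direction into a large frequency in (3.6).

**LEMMA 3.3.** *For each $\epsilon>0$ there are a compact set $F\subset E^\circ$ and $\delta>0$ such that, for all large $k$, every $g\in\mathcal G_k$ with $|g|\le1$ on $F$ satisfies*
$$|g(u+iv)|\le\exp\{(1+\epsilon)kH(v)\}\qquad(|u|,|v|\le\delta).$$

PROOF. Apply Lemma 3.2 with $\sigma=\epsilon/(2k_0)$, and put $m=\lceil\sigma k\rceil$. With $C$ as in (3.3), decrease $\delta$ so that $k'=k(1+C\delta)+k_0m$ is at most $(1+\epsilon)k$ for large $k$.

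Fix $u,v$, and suppose $|g(u+iv)|>e^\kappa$ for some $\kappa>0$. Consider
$$\Phi(w,s)=|g(w+isv)\,\psi(w-u)^m|\,e^{-\kappa s},\qquad w\in E(\rho,M),\quad0\le s\le1 .$$
We have $\Phi(u,1)>1$, while $\Phi\le1$ if $|w|\ge\rho$ or $s=0$. So $\Phi$ attains its maximum at a point $(w^*,s^*)$ with $|w^*|<\rho$ and $s^*>0$. Put $z^*=w^*+is^*v$ and
$$G(z)=\frac{g(z+z^*)\,\psi(z+w^*-u)^m}{g(z^*)\,\psi(w^*-u)^m}.$$
The denominator has modulus greater than $1$, so $G\in\mathcal G_{k'}$ by (3.3). Since $E+w^*\subset E(\rho,M)$, maximality gives $|G|\le1=G(0)$ on $E$. As $0\in E^\circ$, the vector $\nabla G(0)$ is purely imaginary. Thus $\nabla G(0)=ik'\xi$ for some $\xi\in P$.

Because $\psi$ is real, $\operatorname{Im}(\nabla g/g)(z^*)=k'\xi$. The left derivative of $\log\Phi(w^*,s)$ at $s^*$ is nonnegative, so
$$\kappa\le\operatorname{Re}\{iv\cdot(\nabla g/g)(z^*)\}=-k'\xi\cdot v\le k'H(v).$$
This holds for every positive $\kappa<\log|g(u+iv)|$, which proves the lemma. □

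PROOF OF PROPOSITION 3.1. We have
$$U(iv)=\sup\{k^{-1}\log|g(iv)|:k>0,\ g\in\mathcal A_k\}. \tag{3.7}$$
This is the definition in Case II, and it is proved for Case I in the appendix. Lemma 3.3, applied to high powers of $g$, gives $U(itv)\le(1+\epsilon)tH(v)$ for small $t>0$. Conversely, (3.6) gives $U(itv)\ge-t\xi\cdot v+O(t^2)$ for each $\xi\in P_0$. These two bounds prove (3.2). If $E=\mathbb R^d$ in Case I, Bernstein's inequality for bounded functions with spectrum in $kB$ gives $P_0\subset B$. □

## 4. A kernel approximation to the optimal weights

We write $E_n\to E$ if each compact subset of $E^\circ$ is eventually contained in $E_n$, and each compact set disjoint from $E$ is eventually disjoint from $E_n$.

If $b\to\infty$, then $\alpha>1$ by (2.2), and we define $L$ by
$$L\log(\ell L^{1-1/\alpha})=N. \tag{4.1}$$
Putting $\Lambda=\ell L^{1-1/\alpha}$, we have $b=\Lambda(\log\Lambda)^{1-1/\alpha}$. Hence $\Lambda$, $L$ and $L/c=\Lambda(\log\Lambda)^{-1/\alpha}$ all tend to infinity.

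**THEOREM 4.1.** *Assume (2.1)–(2.3) and one of the following.*

*(I) $(R-x_0)/b\to E$, where $E$ has the cone property and $0\in E^\circ$. In this case put $a=c$.*

*(II) $b\to\infty$, $R$ has the cone property, and $x_0\to x\in R^\circ$. In this case put $E=R-x$ and $a=L$.*

*Let $P$ be the passband of $E$ in the corresponding case of Proposition 3.1, and suppose $a\Delta\to0$. Then*
$$V_n\sim\theta_0\sum_j\lambda_j^2\sim\frac{\theta_0a^d}{np(x_0)}\,\frac{\operatorname{vol}(P)}{(2\pi)^d}, \tag{4.2}$$
$$\sum_j\Big\{\lambda_j-\frac{a^d}{np(x_0)}h_P(a(x_j-x_0))\Big\}^2=o\Big(\sum_j\lambda_j^2\Big), \tag{4.3}$$
*and $C_n(x_0+u/a,\,x_0+u'/a)/V_n\to h_P(u-u')/h_P(0)$ for all $u,u'\in\mathbb R^d$.*

We prove a slightly more general statement, which also covers continuous observations. Let $E$ be as in Section 3 and let $k\to\infty$ along a sequence. For each $k$, let $\mu$ be a positive measure and $S$ a nonnegative, even, integrable function. Define $J$, $Q$ and $W$ as in Section 2, with $\hat g$ required to vanish where $S$ does. The conditions on $\mu$ are as follows.

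- (M1) The measures of all balls of radius $1$ are uniformly bounded.
- (M2) For each compact $F\subset E^\circ$ and $\eta>0$, the measures of the balls of radius $\eta$ centered in $kF$ are bounded away from zero for large $k$.
- (M3) $\mu$ converges vaguely to Lebesgue measure.
- (M4) For all $\rho>0$ and $M$, $\mu$ is eventually carried by $kE(\rho,M)$.

In Case I we require that, for every $\epsilon\in(0,1)$,
$$\int S(\xi)e^{2k\{(1-\epsilon)\|\xi\|^\alpha-1\}}d\xi=O(1),\qquad\sup_{\xi\in(1-\epsilon)B}\frac{e^{2k\{\phi(\xi)-\epsilon\}}}{S(\xi)}=O(1). \tag{4.4}$$
In Case II we require that
$$S(\xi)=p_k\Lambda^{2k}f(\Lambda k^{1/\alpha}\xi), \tag{4.5}$$
where $\Lambda\to\infty$ and $p_k$ is bounded away from $0$ and $\infty$.

**PROPOSITION 4.1.** *Under these conditions, $W(u,u')\to h_P(u-u')$, boundedly on compact sets, and*
$$\int|W(u,0)-h_P(u)|^2d\mu(u)\to0,\qquad J(W(\cdot,0))\to0 .$$

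The conditions on $S$ enter only through the following lemma, which is proved in the appendix. For $\sigma>0$ put
$$\chi(u)=\prod_{j=1}^d\operatorname{sinc}(\sigma u_j),\qquad\chi^*(u)=\prod_{j=1}^d\min\{1,2/(\sigma|u_j|)\}.$$

**LEMMA 4.1.** *Let $0<\epsilon<1$.*

*(a) There is a $\delta>0$ such that, for large $k$ and every $g$ with $J(g)\le1$, some $G\in\mathcal G_{(1+\epsilon)k}$ satisfies $|g(kw)-G(w)|\le e^{-\delta k}$ on $\Omega\cap\mathbb R^d$.*

*(b) For each sufficiently small $\sigma$ there are functions $\chi_k$ that converge locally uniformly to $\chi$, satisfy $|\chi_k|\le\chi^*$ on the support of $\mu$ for large $k$, and have the following property. For any $G_k\in\mathcal A_{(1-\epsilon)k}$ there are $t_k$ with $J(t_k)\to0$ such that $t_k(u)-G_k(u/k)\chi_k(u)\to0$, both locally uniformly and in the norm of $L^2(\mu)$.*

PROOF OF PROPOSITION 4.1. *Step 1: a uniform bound.* We show that, for each compact $F\subset E^\circ$ and large $k$,
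$$\sup_{w\in F}|g(kw)|\le C_F\qquad\text{whenever }Q(g)\le1. \tag{4.6}$$
Choose $r\in(0,1)$ so that the closed $r$-neighborhood $F'$ of $F$ lies in $E^\circ$. Take $G\in\mathcal G_{2k}$ from Lemma 4.1(a). Since $\mu(kF')=O(k^d)$, we have
$$\int_{kF'}|G(u/k)|^2d\mu\le2$$
for large $k$. It suffices to bound $|G(w')|$ at points $w'\in F$ where it exceeds $1$.

Let $T$ be the maximum of $|G|$ on the real ball of radius $r/4$ about $w'$. By (3.4), $|G|\le Te^{Ck}$ on $\Omega$. Let $m$ be the least integer with $(5/4)^m>e^{Ck}$, and put
$$G_1(z)=G(z)\{1-(z-w')\cdot(z-w')/r^2\}^m .$$
Let $T_1$ be the maximum of $|G_1|$ on the real ball of radius $r$ about $w'$. Then
$$T_1\ge T(15/16)^m>Te^{Ck}(3/4)^m,$$
so the maximum is attained at a point $w''$ with $|w''-w'|<r/2$. Also $|G_1(z)|\le T_1e^{C'k}$ for $|z-w'|\le2$.

Apply Lemma 3.1 to $G_1/T_1$ on the cube of diameter $r$ centered at $w''$, and then use Cauchy's estimate. It follows that $|G|\ge|G_1|\ge T_1/2$ on the real ball of radius $\eta/k$ about $w''$, where $\eta>0$ does not depend on $k$, $g$ or $w'$. By (M2) for $F'$, $T_1$ is bounded. Since $|G(w')|\le T_1$, (4.6) follows.

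*Step 2: limits have spectrum in $P$.* Suppose $Q(g_k)$ is bounded; by scaling we may assume $Q(g_k)\le1$. Given $\epsilon$, take $G_k$ from Lemma 4.1(a). By (4.6) and Lemma 3.3,
$$|G_k(z/k)|\le C_\epsilon\exp\{(1+\epsilon)^2H(\operatorname{Im}z)\}\qquad(|z|\le\delta k).$$
By Montel's theorem, a subsequence of $g_k$ converges locally uniformly on $\mathbb R^d$ to an entire function $g$. An entire function is determined by its values on $\mathbb R^d$, so $g$ obeys this bound on $\mathbb C^d$ for every $\epsilon$. By (M3), $g\in L^2(\mathbb R^d)$. The Paley–Wiener–Schwartz theorem now shows that $\hat g$ is supported in $P$.

*Step 3: every frequency in $P$ is reproduced.* Let $\xi\in P_0$, and take $G\in\mathcal A_l$ with $G(0)=1$ and $\nabla G(0)=il\xi$. Fix $\epsilon\in(0,1/2)$. Let $\sigma<\epsilon/k_0$ be so small that Lemma 4.1(b) applies and $[-\sigma,\sigma]^d\subset2\epsilon P$. These restrictions do not depend on $\xi$. Put
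$$G_k=G^{\lfloor(1-2\epsilon)k/l\rfloor}\,\psi^{\lceil\sigma k\rceil}.$$
For large $k$ we have $G_k\in\mathcal A_{(1-\epsilon)k}$. By Lemma 3.2 and (M4), $|G_k(u/k)|\le1$ on the support of $\mu$. Moreover $G_k(u/k)\to e^{i(1-2\epsilon)\xi\cdot u}$ locally uniformly.

The functions $t_k$ of Lemma 4.1(b) therefore satisfy $J(t_k)\to0$ and converge locally uniformly to
$$t(u)=e^{i(1-2\epsilon)\xi\cdot u}\chi(u). \tag{4.7}$$
By (M1) and the bound $\chi^*$,
$$\lim_{M\to\infty}\limsup_k\int_{|u|>M}|t_k|^2d\mu=0. \tag{4.8}$$

*Step 4: identification of the limit.* By (4.6), $W$ is bounded on compact sets. Fix $u'$ and put $g_k=W(\cdot,u')$, so that $Q(g_k)=W(u',u')$ is bounded. Let $g$ be a subsequential limit as in Step 2.

The inner product of $t_k$ and $g_k$ is $t_k(u')$. We may pass to the limit in this identity by (M3), (4.8), the relation $J(t_k)\to0$ and the Cauchy–Schwarz inequality. The result is $\int t\bar g=t(u')$. The function $h_P(\cdot-u')$ satisfies the same identity, because $\hat t$ is a multiple of the indicator of a cube contained in $P$.

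Thus the Fourier transform of $g-h_P(\cdot-u')$ integrates to zero over each cube $(1-2\epsilon)\xi+[-\sigma,\sigma]^d$ with $\xi\in P_0$. By continuity this holds for all $\xi\in P$. Letting $\sigma\to0$ and then $\epsilon\to0$ shows that the transform vanishes almost everywhere on $P$. It vanishes off $P$ by Step 2. Hence $g=h_P(\cdot-u')$, and the whole sequence converges.

Now take $u'=0$. Then $Q(g_k)=g_k(0)\to h_P(0)=\int h_P^2$. Subtracting the contribution of $\{|u|\le M\}$ gives
$$J(g_k)+\int_{|u|>M}|g_k|^2d\mu\to\int_{|u|>M}h_P^2\,du,$$
and the right side is small for large $M$. All derivatives of $h_P$ lie in $L^2$. Hence (M1) and Sobolev's inequality on unit cubes show that $\int_{|u|>M}h_P^2d\mu$ is also uniformly small. The two remaining assertions follow. □

PROOF OF THEOREM 4.1. Take $\mu$ and $S$ from (2.4).

In Case I put $k=N$. Then $\mu$ is carried by $k(R-x_0)/b$, and $S(\xi)=p(x_0)e^{2k}f(k^{1/\alpha}\xi)$. By (2.1), for every $\epsilon\in(0,1)$,
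$$\int f(\omega)e^{2(1-\epsilon)\|\omega\|^\alpha}d\omega<\infty,\qquad f(\omega)\ge C_\epsilon^{-1}e^{-2(1+\epsilon)\|\omega\|^\alpha}, \tag{4.9}$$
and these bounds give (4.4).

In Case II put $k=L$. Then $\mu$ is carried by $k(R-x_0)$, and (4.1) gives (4.5).

In both cases the rescaled cells have diameter at most $a\Delta\to0$. By (2.3), the $\mu$-measure of each is $1+o(1)$ times its measure under the density $p(x_0+u/a)/p(x_0)$. This density is bounded above and below on $a(R-x_0)$, and it tends to $1$ locally uniformly because $a\to\infty$. Together with the convergence of the regions, this gives (M1)–(M4). The theorem now follows from Proposition 4.1 and (2.6). □

## 5. The edge correction

Suppose that $R$ has a $C^1$ boundary and $b\to0$. Let $x_0$ approach a boundary point with inner unit normal $\nu$, in such a way that $\operatorname{dist}(x_0,\partial R)/b\to t\in(0,\infty)$. Then $(R-x_0)/b$ converges to the half-space $\{w:w\cdot\nu\ge-t\}$. The following formula therefore makes Theorem 4.1 explicit in the edge layer.

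**THEOREM 5.1.** *In Case I, the passband of $E=\{w:w\cdot\nu\ge-t\}$, where $|\nu|=1$ and $t>0$, is the closure of $\{\xi:\tau(\xi)>t\}$, with*
$$\tau(\xi)=\frac1\pi\int_{-\infty}^\infty\frac{\max(1-\|\xi+s\nu\|^\alpha,\,0)}{s^2}\,ds . \tag{5.1}$$
*Its volume is strictly greater than that of $B$.*

PROOF. Choose coordinates with $\nu=(1,0,\dots,0)$, and write $\xi=(\xi_1,\xi')$. Proposition 4.1 applies when $\mu$ is Lebesgue measure on $kE$ and $S=e^{2k\phi}-1$. We solve this continuous problem by Wiener–Hopf factorization. Norms and inner products in this proof are those of $L^2(\mathbb R^d)$.

Let $\Pi$ be multiplication by the indicator of $kE$, and let $\mathsf S$ be the Fourier multiplier with symbol $S$. The integral operator with kernel $W$ is $\mathsf W=\mathsf S^{1/2}(I+\mathsf S^{1/2}\Pi\mathsf S^{1/2})^{-1}\mathsf S^{1/2}$. Hence, as operators on $L^2(kE)$,
$$\Pi\mathsf W\Pi=I-\{\Pi(I+\mathsf S)\Pi\}^{-1}.$$

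Put
$$\tilde\phi(\xi)=\frac1\pi\,\text{p.v.}\!\int\frac{\phi(s,\xi')}{\xi_1-s}\,ds .$$
As a function of $\xi_1$, $\phi-i\tilde\phi$ extends analytically to the lower half-plane with bounded real part. So the multiplier $\mathsf A$ with symbol $e^{k(\phi-i\tilde\phi)}$ and its inverse both preserve $L^2(kE)$. Since $\mathsf A^*\mathsf A=I+\mathsf S$, we obtain, for $g\in L^2(kE)$,
$$\langle\mathsf Wg,g\rangle=\|g\|_2^2-\|\Pi g_k\|_2^2,\qquad\text{where }\hat g_k=e^{-k\phi-ik\tilde\phi}\,\hat g . \tag{5.2}$$

Fix a continuous $g$ with compact support, so that (5.2) applies for large $k$. In the interior of $B$ we have $\phi>0$ and $\tau=\infty$. Outside $B$ we have $\phi=0$ and $\partial\tilde\phi/\partial\xi_1=-\tau$. By dominated convergence and the continuity of translation in $L^2$, for every real $s$,
$$\int e^{isu_1/k}|g_k(u)|^2du=(2\pi)^{-d}\int\hat g_k(\xi-s\nu/k)\overline{\hat g_k(\xi)}\,d\xi\ \to\ (2\pi)^{-d}\int_{B^c}e^{-is\tau(\xi)}|\hat g(\xi)|^2d\xi .$$
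By the continuity theorem, the distribution of $u_1/k$ under $|g_k|^2du$ converges weakly to that of $-\tau$ under $(2\pi)^{-d}|\hat g|^2d\xi$ on $B^c$.

On a line parallel to $\nu$, either $\tau$ vanishes or it is strictly monotone on each of the two rays outside $B$. So $\{\tau=t\}$ is a null set, and (5.2) yields
$$\langle\mathsf Wg,g\rangle\to(2\pi)^{-d}\int_{\{\tau>t\}}|\hat g|^2 .$$
By Proposition 4.1, the limit also equals $(2\pi)^{-d}\int_P|\hat g|^2$. Such functions $g$ are dense in $L^2$, so $P$ and $\{\tau>t\}$ differ by a null set. The latter set is open by Fatou's lemma, and $P$ is a convex body. Hence $P$ is its closure.

Finally, consider a line parallel to $\nu$ that meets the interior of $B$. By concavity, $\phi$ grows at least linearly inward from the endpoints of the chord. Thus $\tau\to\infty$ as either endpoint is approached from outside. Fubini's theorem gives $\operatorname{vol}(P)>\operatorname{vol}(B)$. □

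We can now say exactly when (2.7) is correct, and how large a neighborhood an efficient predictor must use.

**COROLLARY 5.1.** *Assume (2.1)–(2.3) and $c\Delta\to0$.*

*(a) Suppose $R$ is convex or has a $C^1$ boundary. Then $V_n/V_n^\infty\to1$ if and only if $\operatorname{dist}(x_0,\partial R)/b\to\infty$.*

*(b) Suppose $\operatorname{dist}(x_0,\partial R)/b\to\infty$. The best linear predictor based on the observations within distance $r_n$ of $x_0$ has mean square error asymptotic to $V_n$ if and only if $r_n/b\to\infty$.*

PROOF. Take $a=c$ and $k=N$. In both parts, sufficiency follows from Proposition 4.1 with $E=\mathbb R^d$. In (b) we apply it to the restriction of $\mu$ to $\{|u|\le cr_n\}$.

For necessity in (a), suppose $\operatorname{dist}(x_0,\partial R)/b$ is bounded along a subsequence. Along a further subsequence there is a half-space $E=\{w\cdot\nu\ge-t\}$, $t>0$, such that each compact set disjoint from $E$ is eventually disjoint from $(R-x_0)/b$. If $b$ stays away from zero, this holds for large $t$ because $R$ is bounded. If $b\to0$, take for $\nu$ a limit of inner normals to supporting or tangent hyperplanes at boundary points nearest to $x_0$.

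Extend $p$ to a uniformly continuous function on $\mathbb R^d$, bounded away from $0$ and $\infty$. Add to $\mu$ the measure with density $p(x_0+u/c)/p(x_0)$ on $kE\setminus c(R-x_0)$. The enlarged measure satisfies (M1)–(M4) for $E$ in Case I, and enlarging $\mu$ does not increase $W(0,0)$. Along the subsequence, therefore,
$$\liminf V_n/V_n^\infty\ge\operatorname{vol}(P(E))/\operatorname{vol}(B)>1 .$$

For necessity in (b), suppose $r_n/b\le t$ along a subsequence. The restriction of $\mu$ to $\{|u|\le cr_n\}$ is dominated by its restriction to $\{u\cdot\nu\ge-kt\}$. The latter satisfies (M1)–(M4) for a half-space, so the same lower bound applies. □

By (4.3), almost all of the sum of squared weights comes from a bounded number of bandwidths around $x_0$. Part (b) shows that nevertheless no predictor confined to $O(N)$ bandwidths is asymptotically optimal. This contrasts with the screening effect for algebraically decaying spectral densities (Stein (2002)).

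## 6. Examples

Consider first the edge layer for the Gaussian model, where $b=\ell N^{1/2}$. Let $\xi_1$ be the normal component of $\xi$. For $|\xi'|<1$, put $s=(1-|\xi'|^2)^{1/2}$. Integration by parts in (5.1) gives
$$\tau(\xi)=\frac2\pi\Big\{|\xi_1|\log\frac{|\xi_1|+s}{|\xi_1|-s}-2s\Big\}\qquad(|\xi_1|>s), \tag{6.1}$$
while $\tau=0$ for $|\xi'|\ge1$. The passband is thus the unit ball stretched in the normal direction.

When $d=1$, the passband is an interval $[-\rho,\rho]$, the kernel is $\sin(\rho u)/(\pi u)$, and $V_n/V_n^\infty\to\rho$. For the Gaussian model, $\rho$ is found from (6.1) with $s=1$. For the rational quadratic model, where $b=\ell$, (5.1) gives $\rho=(1-e^{-\pi t})^{-1/2}$. Table 1 lists some values.

Table 1. Distance $t$ from the edge, in units of $b$, at which the limiting variance is $\rho$ times the whole-space value, for $d=1$ and $b\to0$.

| $\rho$ | 4 | 2 | 1.5 | 1.25 | 1.1 | 1.01 |
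|---|---|---|---|---|---|---|
| Gaussian | 0.028 | 0.126 | 0.264 | 0.475 | 0.859 | 2.137 |
| Rational quadratic | 0.021 | 0.092 | 0.187 | 0.325 | 0.557 | 1.250 |

Next take a fixed rational quadratic model with $d=1$, $\ell=1$ and $R=[-r,r]$. Then $c\sim\frac12\log n$ and $\Psi(v)=\max(1,|v|)$. Consider the bounded harmonic function on the strip $|\operatorname{Im}z|<1$ slit along $R$, equal to $0$ on the slit and $1$ on the sides. It dominates $|\operatorname{Im}z|$, so it remains subharmonic when continued by $|\operatorname{Im}z|$ outside the strip. By the maximum principle it solves (3.1), up to a translation.

Put $\kappa=\tanh(\pi r/2)$. The map
$$z\mapsto\int_0^{\tanh(\pi z/2)}\{(\kappa^2-s^2)(1-s^2)\}^{-1/2}ds$$
takes the upper half of the strip onto a rectangle of height $I=\int_0^{\pi/2}(\cos^2s+\kappa^2\sin^2s)^{-1/2}ds$. The harmonic function is the imaginary part of this map divided by $I$. Hence, at $x\in(-r,r)$,
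$$\frac{V_n}{V_n^\infty}\to\frac\pi{2I}\Big\{1-\frac{\cosh^2(\pi x/2)}{\cosh^2(\pi r/2)}\Big\}^{-1/2}.$$
Integrating over $x$ produces the ratio of complete elliptic integrals that appears in the eigenvalue asymptotics of Widom (1964).

Finally, take a fixed Gaussian model. Case II applies, and (4.1) gives $L\sim\log n/\log\log n$. For a symmetric convex body $R$, the limit (3.2) is the supremum of $|v\cdot\eta|\{1-(x\cdot\eta)^2\}^{-1/2}$ over $\eta$ in the polar body of $R$ (Bedford and Taylor (1986); see Section 3 of Burns *et al.* (2010)). For the disk of radius $r$ centered at the origin, the passband at $x$ is therefore an ellipse. Its tangential semiaxis is $1/r$ and its radial semiaxis is $(r^2-|x|^2)^{-1/2}$, so
$$V_n\sim\frac{\theta_0}{4\pi np(x)\,r(r^2-|x|^2)^{1/2}}\Big(\frac{\log n}{\log\log n}\Big)^2 .$$
For the thin plate spline, Stein (1991) found that doubling the radius of the disk left the central weights almost unchanged. For the Gaussian model, doubling the radius with the same number of sites per unit area asymptotically doubles the bandwidth at the center and divides the variance there by four.

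## Appendix

PROOF OF LEMMA 4.1 IN CASE I. (a) Put $s=1+\epsilon$. Choose $\epsilon'>0$ with $(1-\epsilon')s^\alpha>1$ and $\epsilon's^\alpha<\epsilon$. By (4.4) and the Cauchy–Schwarz inequality,
$$\int|\hat g(\xi)|e^{k\{(1-\epsilon')\|\xi\|^\alpha-1\}}d\xi\le C .$$
The frequencies outside $sB$ thus make a uniformly exponentially small contribution to $g$. Put
$$G(z)=(2\pi)^{-d}\int_{sB}e^{ik\xi\cdot z}\hat g(\xi)d\xi .$$
For $\xi\in sB$,
$$s\phi(\xi/s)\ge s-\|\xi\|^\alpha\ge1-(1-\epsilon')\|\xi\|^\alpha+(\epsilon-\epsilon's^\alpha).$$
Hence $\int_{sB}|\hat g|e^{-ks\phi(\xi/s)}d\xi\to0$ uniformly in $g$, and $G\in\mathcal G_{sk}$ for large $k$.

(b) Take $\chi_k=\chi$ and $t_k(u)=G_k(u/k)\chi(u)$. With $s=1-\epsilon$, we have $s\phi(\xi/s)\le\phi(\xi)-\epsilon$ on $sB$. Therefore
$$t_k(u)=\int_{sB}e^{i\xi\cdot u}\chi(u)\,d\Gamma(\xi),\qquad\int e^{-k\{\phi(\xi)-\epsilon\}}d|\Gamma|(\xi)\le1 .$$
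For small $\sigma$, each cube $\xi+[-\sigma,\sigma]^d$ with $\xi\in sB$ lies in $(1-\epsilon/4)B$, and $\phi$ varies by at most $\epsilon/4$ on it. Then (4.4) gives $J(e^{i\xi\cdot u}\chi)^{1/2}\le Ce^{-k\{\phi(\xi)-\epsilon/2\}}$. Minkowski's inequality yields $J(t_k)^{1/2}\le Ce^{-\epsilon k/2}$. □

PROOF OF LEMMA 4.1 IN CASE II. (a) Let $m=\lceil(1+\epsilon)k\rceil$. By (4.9), $\int|\omega|^{2m}f\le(Cm^{1/\alpha})^{2m}$. By (4.5) and the Cauchy–Schwarz inequality, the $m$th derivative of $g$ in any unit direction is therefore bounded by
$$C\Lambda^k(\Lambda k^{1/\alpha})^{-m}(Cm^{1/\alpha})^m\le C^k\Lambda^{-\epsilon k}.$$
Also $(Ak)^m/m!\le C^k$. So on $|w|\le A$, the function $g(kw)$ differs from its Taylor polynomial of degree $m-1$ by at most $C^k\Lambda^{-\epsilon k}$. This is eventually less than $e^{-k}$.

(b) Take $\sigma\le\epsilon/(2dA)$, and let $l$ be the largest odd integer not exceeding $\sigma Ak$. Put
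$$\chi_k(u)=\prod_{j=1}^d\frac{\sin(l\arcsin s_j)}{ls_j},\qquad s_j=\frac{u_j}{Ak}.$$
This is a polynomial of degree at most $\epsilon k/2$. It converges locally uniformly to $\chi$, and for large $k$ it is bounded by $\chi^*$ on $|u|\le Ak$.

Hence $G_k(w)\chi_k(kw)$ has degree at most $(1-\epsilon/2)k$ and is bounded by $1$ on $E$. By (3.4) and Cauchy's estimate, the moduli of its coefficients sum to at most $C^k$. It is therefore enough to approximate the monomials $(u/k)^\beta$ with $|\beta|\le(1-\epsilon/2)k$.

Let $m=\lfloor k\rfloor$ and $D=[-1,1]^d$. Let $r_\beta$ be the polynomial of degree at most $m$ such that, for $|\beta'|\le m$, the integral $\int_Dr_\beta(\eta)\eta^{\beta'}d\eta$ is $1$ if $\beta'=\beta$ and $0$ otherwise. The orthonormal product Legendre polynomials of degree at most $m$ have coefficients bounded by $C^m$, so $\|r_\beta\|_{L^2(D)}\le C^k$. Define
$$g_\beta(u)=\beta!\Big(\frac\Lambda{ik}\Big)^{|\beta|}\int_Dr_\beta(\eta)e^{i\eta\cdot u/\Lambda}d\eta .$$
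Expand the exponential through degree $m$ and use $\beta!\le k^{|\beta|}$. For $|u|\le Ak$ this gives
$$|g_\beta(u)-(u/k)^\beta|\le C^k\Lambda^{|\beta|}\frac{(d^{1/2}Ak/\Lambda)^{m+1}}{(m+1)!}\le C^k\Lambda^{-\epsilon k/2}.$$
By (4.5) and (4.9), $S\ge C^{-k}\Lambda^{2k}$ on $D/\Lambda$, so $J(g_\beta)\le C^k\Lambda^{d-\epsilon k}$.

Both bounds tend to zero faster than any exponential in $k$. The measure $\mu$ is eventually carried by $\{|u|\le Ak\}$ and has mass $O(k^d)$. The corresponding linear combination of the $g_\beta$ is thus the required $t_k$. □

PROOF OF (3.7) IN CASE I. If $g\in\mathcal A_k$, then $\max(0,k^{-1}\log|g|)$ is admissible in (3.1). This gives one inequality.

For the other we use a standard construction based on Theorem 4.4.2 of Hörmander (1990). That theorem states that if $\Theta$ is plurisubharmonic on $\mathbb C^d$ and $Y$ is a $\bar\partial$-closed $(0,1)$-form with $\int|Y|^2e^{-\Theta}<\infty$, then $\bar\partial X=Y$ has a solution satisfying
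$$\int|X|^2e^{-\Theta}(1+|z|^2)^{-2}\le\int|Y|^2e^{-\Theta}.$$

Let $q$ be admissible in (3.1), let $z^*=iv$, and fix $\epsilon>0$. Take a smooth cutoff function $\zeta$ that equals $1$ near $z^*$ and is supported in a ball on which $|q-q(z^*)|\le\epsilon$. Apply the theorem with
$$Y=e^{kq(z^*)}\bar\partial\zeta,\qquad\Theta=2kq+2d\log|z-z^*| .$$
The solution $X$ is holomorphic near $z^*$. It vanishes at $z^*$, because $e^{-\Theta}$ is not integrable there. So $g=e^{kq(z^*)}\zeta-X$ is entire, $g(z^*)=e^{kq(z^*)}$, and
$$\int|g|^2e^{-2kq}(1+|z|)^{-2d-4}\le Ce^{2\epsilon k}.$$

Choose $M$ so that $|\psi(w)|^{\epsilon/2}\le e^{-1}$ for real $w$ with $|w|\ge M$. Apply the mean value inequality on balls of a small fixed radius. Since $\Psi$ is Lipschitz and $q$ is continuous, we obtain
$$|g(z)|\le C(1+|z|)^{d+2}e^{2\epsilon k+k\Psi(\operatorname{Im}z)}\ \text{ on }\mathbb C^d,\qquad|g|\le Ce^{2\epsilon k}\ \text{ on }E\cap\{|w|\le M\}.$$

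Put $m=\lceil\epsilon k\rceil$, $g_1=g\psi^m$ and $k'=k+k_0m$. We have $\Psi(0)=1$ and
$$|\psi(z)|\le\min\{1,C/(1+|z|)\}\,e^{k_0\Psi(\operatorname{Im}z)}.$$
For large $k$ it follows that $|g_1|\le Ce^{2\epsilon k}$ on all of $E$, and that
$$|g_1(z)|\le C(1+|z|)^{-d-1}e^{2\epsilon k+k'\Psi(\operatorname{Im}z)} .$$
Shifting the contour in the Fourier integral gives
$$|\hat g_1(\omega)|\le Ce^{2\epsilon k}\inf_{v'}\exp\{k'\Psi(v')+\omega\cdot v'\}.$$
By convex duality, the infimum is $e^{k'\phi(\omega/k')}$ for $\omega\in k'B$ and is zero elsewhere. Hence $e^{-3\epsilon k}g_1\in\mathcal A_{k'}$ for large $k$.

Since $\psi(iv)\ge1$, letting $k\to\infty$ shows that the right side of (3.7) is at least $\{q(iv)-3\epsilon\}/(1+k_0\epsilon)$. Now let $\epsilon\to0$ and take the supremum over $q$. □
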